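\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,lmodern}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title[Cube-root asymptotics of StPINNs]{Cube-root asymptotics of StPINNs for stochastic differential equations with a discontinuous drift}
\author{Claude}
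\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what a perfectly trained stochastic physics-informed neural network (StPINN) computes when the drift of a scalar SDE with additive Wiener noise has a jump. If the network receives $n$ equidistant values of the noise, its error has the exact order $n^{-1/3}$, although the order $n^{-3/4}$ is attainable from the same data. The rescaled error converges to a functional analogue of Chernoff's distribution, and quasi-optimality fails by a factor of exact order $n^{1/12}$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
The object of this paper is the scalar equation
\begin{equation}\label{sde}
\left\{\begin{array}{l} dX(t)=a(X(t))\,dt+dW(t),\quad t\in[0,1],\\ X(0)=x_0,\end{array}\right.
\end{equation}
where $W$ is a Wiener process and the bounded drift $a$ is smooth apart from a jump of size $\beta\neq0$ at the origin. The StPINN method of Baranek and Przyby\l owicz \cite{BP} approximates $Y=X-W$ by a network
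\[
y_{n,\mathrm w}(t)=\mathcal N\bigl(\mathrm w,t,W(1/n),W(2/n),\dots,W(1)\bigr).
\]
The weights $\mathrm w$ are chosen to minimize
\begin{equation}\label{loss}
\cL_n(y)=\E|y(0)-x_0|^2+\E\int_0^1\bigl|y'(t)-a\bigl(y(t)+\tilde W_n(t)\bigr)\bigr|^2dt,
\end{equation}
where $\tilde W_n(t)$ is drawn from the conditional law of $W(t)$ given the inputs, that is, from a Brownian bridge. The network does not see this sample, so the loss cannot be driven to zero, however large the network is. This leads to our question:

\medskip
\noindent{\it What does a StPINN compute when neither its size nor its training is an obstacle?}
\medskip

For a Lipschitz drift, Theorem 1 in \cite{BP} gives the C\'ea-type bound
\begin{equation}\label{cea}
\|y_{n,\mathrm w^*}-Y\|_1\le C\Bigl(\inf_{\mathrm w}\|y_{n,\mathrm w}-Y\|_1+\bigl(\cL_n(y_{n,\mathrm w^*})-\inf_{\mathrm w}\cL_n(y_{n,\mathrm w})\bigr)^{1/2}\Bigr),
\end{equation}
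with the norm \eqref{norm} below and $C$ independent of $n$. The bound is stated for adapted (causal) networks. Its proof is pathwise, so it also covers networks that receive all $n$ inputs at every time. Such networks are the ones implemented in \cite[Section 5]{BP}, and the ones studied here. Remark 1 in \cite{BP} proposes to use the method for discontinuous drifts as well.

Classical schemes are well understood for such drifts. Neuenkirch and Sz\"olgyenyi \cite{NS} obtain every order below $3/4$ for the Euler scheme. M\"uller-Gronbach and Yaroslavtseva construct a method of order $3/4$ in \cite{MY1}, and show in \cite{MY2} that for bounded increasing drifts with a jump no method using $n$ fixed evaluations of $W$ does better. In machine learning it is known that squaring a sampled residual adds a variance to the loss and may move its minimizer. This is the double sampling problem of Baird \cite{Baird}. For PINNs it is discussed, together with remedies, by Saleh et al.\ \cite{Saleh}, Hu et al.\ \cite{Hu} and Dupret et al.\ \cite{DGC}. We know of no earlier result that gives the exact order or a limit law for the error of StPINNs.

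In this paper we give both. The variance hidden in \eqref{loss} is asymptotically a multiple of $n^{-1/2}$ times the local time of the approximate path at the jump. Local time is rough in space. A displacement of size $r$ costs $r^2$ in the residual and can save $n^{-1/2}r^{1/2}$ in the variance, and these balance at $r=n^{-1/3}$. Theorem \ref{main} shows that near-minimizers $y_n$ of \eqref{loss} satisfy
\[
n^{1/3}(y_n-Y)\longrightarrow D\cdot\operatorname*{argmin}_{\eta\in H^1([0,1])}\Bigl\{\eta(0)^2+\int_0^1(D\eta')^2dt+\frac{\beta^2\sqrt\pi}{4}Z(\eta)\Bigr\}
\]
stably in law and with convergence of second moments. Here $D$ is the derivative of $X$ with respect to $x_0$, and $Z(\eta)$ is a white noise integrated over the region under the graph of $\eta$, with time measured by a weighted local time. The limit is nondegenerate. Hence the perfectly trained network is polynomially less accurate than the Euler scheme. Corollary \ref{cor} shows that \eqref{cea} fails by a factor of order $n^{1/12}$.

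The balance between a parabola and a Brownian motion is that of the cube-root asymptotics of Chernoff \cite{Ch} and of Kim and Pollard \cite{KP}. Yor \cite{Yor} found the Brownian sheet in the spatial fluctuations of local time. Local times along flows with a discontinuous drift were studied in \cite{BB,HW,AP}. The difficulty in our problem is that the minimization runs over an infinite-dimensional set of anticipating curves. We handle it by writing these curves in the coordinates of a suitable flow, and then summing over dyadic scales as in nonlinear Young integration \cite{CG}. The sum converges because the zero set of $X$ is sparse.

\section{Preliminaries}
Throughout the paper we assume that
\begin{itemize}
\item[(A1)] $a=b+\beta\one_{(0,\infty)}$ with $\beta\ne0$,
\item[(A2)] $b\in C^2(\R)$, and $b,b',b''$ are bounded.
\end{itemize}
We write $\Phi$ and $\varphi$ for the distribution function and the density of a standard normal variable $G$, and set
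\[
h=1/n,\qquad \delta=n^{-1/3},\qquad t_j=jh,\qquad \psi=\Phi(1-\Phi),\qquad \kappa=\beta^2\sqrt\pi/8 .
\]
Note that $\int_\R\psi=1/\sqrt\pi$. The intervals $[t_j,t_{j+1}]$ are called cells, and $\bar f$ is the piecewise linear interpolant of $f$ at the points $t_j$. Given $\mathcal G_n=\sigma(W(t_1),\dots,W(t_n))$, the variable $W(t)$ is normal with mean $\bar W(t)$ and variance
\[
s(t)^2=(t-t_j)(t_{j+1}-t)/h\le h/4,\qquad t\in[t_j,t_{j+1}].
\]
For a closed interval $I\subset[0,1]$ we denote by $t_I$ its left endpoint, by $|I|$ its length, and by $f(I)$ the increment of $f$ over $I$. We put $|I|_h=\max\{|I|,h\}$. The family of dyadic intervals of length $2^{-k}$ is $\cI_k$.

Let $H=H^1([0,1])$ with $|\eta|_H^2=\eta(0)^2+\int_0^1(\eta')^2dt$, and let $|\cdot|_\infty$ be the supremum norm. The ball $\cB_R=\{|\eta|_H\le R/2\}$ is equipped with the supremum metric. It is compact, and $|\eta|_\infty\le R$ on it. Let $\cV_n$ be the space of $\mathcal G_n$-measurable $H$-valued random elements for which the norm of \cite{BP},
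\begin{equation}\label{norm}
\|y\|_1=\bigl(\E|y|_\infty^2\bigr)^{1/2}+\Bigl(\E\int_0^1|y'(t)|^2dt\Bigr)^{1/2},
\end{equation}
is finite. We put $\cL_n^*=\inf_{\cV_n}\cL_n$.

Constants $C$ do not depend on $n$. Bounds in $L^p=L^p(\Omega)$ hold for every $p\in[2,\infty)$, with $C$ depending on $p$. By $K\ge1$ we denote random variables whose moments of all orders are bounded uniformly in $n$. Both $C$ and $K$ may change from line to line. A statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. For quantities depending on $n$ and on further parameters, $U\prec U'$ means that for every $\varepsilon>0$, w.o.p., $|U|\le n^\varepsilon U'$ \emph{simultaneously} for all values of the parameters. By Markov's inequality $K\prec1$. Likewise, uniform deterministic bounds $\|U\|_{L^p}\le CU'$ imply $U\prec U'$ if the parameters take polynomially many values.

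For $|z|\le1$ let $X^z$ be the strong solution of \eqref{sde} started at $x_0+z$. Let $Y^z=X^z-W$, let $\ell^z$ be the local time (occupation density) of $X^z$ at $0$, and let
\[
D^z(t)=\exp\Bigl(\int_0^tb'(X^z(u))\,du+\beta\ell^z(t)\Bigr).
\]
For these four processes we omit the superscript when $z=0$. By Girsanov's theorem, $X^z$ is a Wiener process under a measure with respect to which $\Pp$ has a density bounded in $L^2$, uniformly in $z$. Therefore $L^p$-bounds and w.o.p.\ statements pass from the Wiener process to $X^z$, uniformly in $z$. Recall that the Brownian local time $L(t,x)$ is jointly continuous, that $L(1,0)$ has all exponential moments, and that $\|\sup_xL(I,x)\|_{L^p}\le C|I|^{1/2}$, see \cite[Chapters VI and XI]{RY}. In particular
\begin{equation}\label{occ}
\Leb\{t\in[0,1]:|X(t)|\le r\}\le Kr\quad\text{for all }r>0 .
\end{equation}

Random elements $U_n$ converge \emph{stably} to $U$ if $(U_n,F)\to(U,F)$ in law for every $\sigma(W)$-measurable $F$ with values in a Polish space. We use the following case of \cite[Theorem IX.7.3]{JS}. Let $M_n$ be continuous square-integrable $\R^d$-valued martingales in the filtration of $W$, with $M_n(0)=0$. Suppose that for every $t$ we have $\langle M_n,W\rangle(t)\to0$ and $\langle M_n,M_n\rangle(t)\to\Sigma(t)$ in probability, where $\Sigma$ is continuous. Then $M_n$ converges stably to a process which, given $W$, is a centered Gaussian martingale with covariance $\Sigma$.

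\section{Transforming the loss to flow coordinates}
\subsection{The conditional loss}
Put $\mu(t,x)=\E\,a(x+s(t)G)$ and $v(t,x)=\operatorname{Var}a(x+s(t)G)$. For $t$ off the mesh and $s=s(t)$,
\begin{gather}
\partial_x\mu(t,x)=\E\,b'(x+sG)+\beta s^{-1}\varphi(x/s),\label{dmu}\\
|v(t,x)-\beta^2\psi(x/s)|\le C\bigl(h+\sqrt h\,\psi(x/s)^{1/2}\bigr).\label{var}
\end{gather}
The second bound follows from $\operatorname{Var}b(x+sG)\le Ch$ and the Cauchy--Schwarz inequality. For $y\in H$ define the \emph{conditional loss}
\[
J_n(y)=|y(0)-x_0|^2+\int_0^1|y'-\mu(t,y+\bar W)|^2dt+\int_0^1v(t,y+\bar W)\,dt .
\]
Since $a$ is bounded,
\begin{equation}\label{crude}
|y-Y|_H^2\le C(1+J_n(y)),\qquad \inf_HJ_n\le C .
\end{equation}

\begin{fact}\label{f1}
\begin{itemize}
\item[(i)] $\cL_n(y)=\E J_n(y)$ for all $y\in\cV_n$, and $\cL_n^*=\E\inf_HJ_n$.
\item[(ii)] $\cL_n$ is continuous on $\cV_n$, and the processes $y_{n,\mathrm w}$ given by $\tanh$ networks with one hidden layer of arbitrary width are dense in $\cV_n$.
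\end{itemize}
\end{fact}
\begin{proof}
The first identity is the bias--variance decomposition given $\mathcal G_n$. Off the mesh, $\mu$ and $v$ are bounded and continuous in $x$. Hence $J_n$ and $\cL_n$ are continuous. Fix a dense sequence in $H$ and select its first element with $J_n\le\inf_HJ_n+\varepsilon$. By \eqref{crude} this selection belongs to $\cV_n$, which proves (i).

The norm \eqref{norm} is equivalent to $(\E\int_0^1(y^2+(y')^2)dt)^{1/2}$. Smooth compactly supported functions of $(t,W(t_1),\dots,W(t_n))$ are dense in $\cV_n$. By \cite[Theorem 4]{Hor}, such a function can be approximated by $\tanh$ networks, together with its first derivatives, in $L^2$ of any finite measure on $\R^{1+n}$. This gives (ii).
\end{proof}

\subsection{Local time along the flow}
\begin{lemma}\label{flow}
For all $z,z'\in[-1,1]$ and all intervals $I$ the following hold.
\begin{itemize}
\item[(i)] $\||X^z-X^{z'}|_\infty\|_{L^p}\le C|z-z'|$.
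\item[(ii)] $\ell^z-\ell^{z'}=-2\int_0^\cdot(\one_{\{X^z>0\}}-\one_{\{X^{z'}>0\}})\,dW+\rho$, where $\||\rho|_\infty\|_{L^p}\le C|z-z'|$.
\item[(iii)] $\||\ell^z-\ell^{z'}|_\infty\|_{L^p}\le C|z-z'|^{1/2}$ and $\|\ell^z(I)-\ell^{z'}(I)\|_{L^p}\le C|z-z'|^{1/2}|I|^{1/4}$.
\item[(iv)] $X^z(t)$ and $\ell^z(t)$ have jointly continuous versions, and for these versions the variable $K_0=\sup_{t,|z|\le1}\max\{D^z(t),1/D^z(t)\}$ has all moments.
\end{itemize}
\end{lemma}
\begin{proof}
We use a transformation of Zvonkin's type \cite{Zv}. Let $c(x)=(1-x)\one_{(0,1)}(x)$, and let $\Theta$ be a primitive of $\exp(-2\beta\int_0^xc)$. Then $\Theta$ is bi-Lipschitz and
\[
d\Theta(X^z)=\bigl(\Theta'\cdot(a-\beta c)\bigr)(X^z)\,dt+\Theta'(X^z)\,dW .
\]
The functions $\Theta'$ and $a-\beta c$ are bounded and Lipschitz. Thus $\Theta(X^z)$ solves an SDE with Lipschitz coefficients, and (i) follows.

The signs of $X^z$ and $X^{z'}$ differ only where $|X^z|\le|X^z-X^{z'}|_\infty$. By the occupation formula, (i) and H\"older's inequality,
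\begin{equation}\label{signs}
\Bigl\|\int_I|\one_{\{X^z>0\}}-\one_{\{X^{z'}>0\}}|\,dt\Bigr\|_{L^p}\le C|z-z'||I|^{1/2}.
\end{equation}
Tanaka's formula reads
\[
\tfrac12\ell^z(t)=X^z(t)^+-X^z(0)^+-\int_0^t(a\one_{(0,\infty)})(X^z)\,du-\int_0^t\one_{\{X^z>0\}}dW .
\]
The function $a\one_{(0,\infty)}$ is a Lipschitz function plus a multiple of $\one_{(0,\infty)}$. So (i) and \eqref{signs} give (ii).

The Burkholder--Davis--Gundy inequality now gives the first bound in (iii), and the second one when $|z-z'|\le|I|^{1/2}$. In the remaining case we use $\|\ell^z(I)\|_{L^p}\le C|I|^{1/2}$. Finally, (iv) follows from Kolmogorov's criterion applied to $X^z$, $\ell^z$ and $\exp(|\beta|\ell^z(1))$. The increments of the last process are $O(|z-z'|^{1/2})$ in $L^p$, by (iii) and the exponential moments of local time.
\end{proof}
We work with the continuous versions. By continuity, almost surely and for all $z$ at once, $\ell^z(I)=0$ whenever $X^z$ has no zero in $I$.

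\subsection{The mean flow}
For $z\in\R$ let $Y_n^z$ solve
\[
(Y_n^z)'(t)=\mu\bigl(t,Y_n^z(t)+\bar W(t)\bigr),\qquad Y_n^z(0)=x_0+z .
\]
The function $\mu$ is bounded, and $|\partial_x\mu|\le C/s$ with $1/s$ integrable. So the solution exists, is unique and increases in $z$, with
\[
D_n^z(t):=\partial_zY_n^z(t)=\exp\int_0^t\partial_x\mu(u,Y_n^z+\bar W)\,du .
\]
For fixed $n$ the map $(t,z)\mapsto(t,Y_n^z(t))$ is bi-Lipschitz, and it is $C^1$ off the mesh. Hence every $y\in H$ has a unique representation
\[
y(t)=y^\eta(t):=Y_n^{\delta\eta(t)}(t),\qquad\eta\in H .
\]
By the chain rule,
\begin{equation}\label{coord}
J_n(y^\eta)=\delta^2Q_n(\eta)+\int_0^1v(t,y^\eta+\bar W)\,dt,\quad Q_n(\eta)=\eta(0)^2+\int_0^1\bigl(D_n^{\delta\eta(t)}(t)\,\eta'(t)\bigr)^2dt .
\end{equation}
To describe the variance term we put
\[
\theta_n^z(t)=\frac{Y_n^z(t)+\bar W(t)}{s(t)},\qquad\lambda_n(t,z)=h^{-1/2}\psi(\theta_n^z(t)).
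\]

\begin{proposition}\label{mean}
Simultaneously for $|z|\le1$, $t\in[0,1]$ and all intervals $I$,
\begin{itemize}
\item[(i)] $Y_n^z(t)-Y^z(t)\prec h^{3/4}$,
\item[(ii)] $\log D_n^z(t)-\log D^z(t)\prec h^{1/4}$,
\item[(iii)] $\int_I\lambda_n(u,z)\,du-\frac{\sqrt\pi}8\ell^z(I)\prec h^{1/4}|I|_h^{1/4}$,
\item[(iv)] $\int_I\partial_z\lambda_n(u,z)\,du\prec h^{-1/4}|I|_h^{1/4}$.
\end{itemize}
\end{proposition}
\begin{proof}
First let $z\in h\mathbb Z\cap[-1,1]$. Lemma \ref{quad} in the Appendix applies to all these $X^z$ simultaneously. Put $e=Y_n^z-\overline{Y^z}$, so that $Y_n^z+\bar W=\overline{X^z}+e$. By Lemma \ref{quad}(c) and $|Y^z-\overline{Y^z}|_\infty\le Ch$,
\[
e(t)=\int_0^t\bigl(\mu(u,\overline{X^z}+e)-\mu(u,\overline{X^z})\bigr)du+\rho(t),\qquad\rho\prec h^{3/4}.
\]
Until $|e|$ reaches $h^{2/3}$, the integrand is bounded by $m|e|$, where
\[
m=|b'|_\infty+|\beta|s^{-1}\sup_{|x|\le h^{2/3}}\varphi\bigl((\overline{X^z}+x)/s\bigr).
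\]
By Lemma \ref{quad}(a),(b), w.o.p.\ $\int_0^1m\,dt\le C+|\beta|\ell^z(1)$. Gronwall's lemma gives $e\prec h^{3/4}$ up to that time. Hence w.o.p.\ the level $h^{2/3}$ is not reached, and $|e|_\infty\prec h^{3/4}$.

Now let $z$ lie between consecutive grid points $z_0$ and $z_0+h$. Lemma \ref{flow} and Kolmogorov's criterion give $|X^z-X^{z_0}|_\infty\prec h$ and $|\ell^z-\ell^{z_0}|_\infty\prec h^{1/2}$. Since $Y_n^{z_0}\le Y_n^z\le Y_n^{z_0+h}$, we obtain (i), and also $Y_n^z+\bar W-\overline{X^{z_0}}\prec h^{3/4}$. Apply Lemma \ref{quad}(a),(b) to $X^{z_0}$, with $r=h^{3/4-\varepsilon}$ and $\varepsilon$ arbitrarily small. In the notation of that lemma,
\begin{equation}\label{star}
\int_Iw_i\,g(\theta_n^z)\,dt-c_i\Bigl(\int_\R g\Bigr)\ell^z(I)\prec h^{1/4}|I|_h^{1/4},\qquad i=0,1 .
\end{equation}
The choice $i=0$, $g=\psi$ is (iii). The choice $i=1$, $g=\varphi$ gives (ii) by \eqref{dmu}, because $b'$ is Lipschitz and
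\begin{equation}\label{close}
Y_n^z+\bar W-X^z\prec h^{1/2}.
\end{equation}

For (iv), note that $\partial_z\lambda_n=h^{-1/2}D_n^z\,s^{-1}\psi'(\theta_n^z)$ and $\int_\R\psi'=0$. By \eqref{star}, the integrals of $s^{-1}\psi'(\theta_n^z)$ over subintervals of $I$ are $\prec h^{1/4}|I|_h^{1/4}$. By (ii), \eqref{dmu} and \eqref{star}, the supremum and the total variation of $D_n^z$ are $\prec1$. Integration by parts gives (iv).
\end{proof}
Letting $n\to\infty$ in $Y_n^z-Y_n^0=\int_0^zD_n^x\,dx$ we recover the known formula (see \cite{AP})
\begin{equation}\label{deriv}
X^z(t)-X(t)=\int_0^zD^x(t)\,dx,\qquad|z|\le1,\ t\in[0,1].
\end{equation}

\section{Asymptotic solution of the optimization problem}
\subsection{Expansion of the loss function}
We shall compare the rescaled loss
\[
\Gamma_n(\eta)=\delta^{-2}\bigl(J_n(y^\eta)-J_n(Y_n^0)\bigr),\qquad\eta\in H,
\]
with the sums
\[
Z_{n,k}(\eta)=\frac1{2\sqrt\delta}\sum_{I\in\cI_k}\bigl(\ell^{\delta\eta(t_I)}(I)-\ell(I)\bigr),\quad k\ge0,\qquad Z_{n,-1}=0 .
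\]
For $r\le1$, call an interval $I$ \emph{$r$-active} if $\min_I|X|\le2K_0r$. If $I$ is not $r$-active and $|z|\le r$, then $|X^z|>r$ on $I$ by \eqref{deriv}, and so $\ell^z(I)=0$. Fix $\gamma\in(0,1/2)$ and let $r\le2^{-k/2}$. By the H\"older continuity of $X$, the $r$-active intervals of $\cI_k$ lie in the set $\{|X|\le K2^{-\gamma k}\}$. Thus \eqref{occ} gives, simultaneously for all such $r$ and $k$,
\begin{equation}\label{active}
\sum_{I\in\cI_k\ r\text{-active}}|I|\le K2^{-\gamma k}.
\end{equation}

\begin{lemma}\label{chain}
There is $C$ such that, whenever $R\ge1$, $k\ge0$ and $R\delta\le2^{-k/2}$,
\[
\Bigl\|\sup_{\cB_R}|Z_{n,k}-Z_{n,k-1}|\Bigr\|_{L^p}\le CR^{1/2}2^{-k/10}.
\]
\end{lemma}
\begin{proof}
Let $r=R\delta$ and $\gamma=0.49$. Let $M_I$ be the $\gamma$-H\"older constant of $x\mapsto r^{-1/2}|I|^{-1/4}\ell^{rx}(I)$ on $[-1,1]$. By Lemma \ref{flow}(iii) and Kolmogorov's criterion, $\|M_I\|_{L^p}\le C$. The sum of $|I|^{p(1/4-\gamma/2)}$ over all dyadic $I$ is finite for large $p$. So $M=\sup_I|I|^{1/4-\gamma/2}M_I$ satisfies $\|M\|_{L^p}\le C$ uniformly in $r$, and
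\[
|\ell^z(I)-\ell^{z'}(I)|\le Mr^{1/2}\bigl(|z-z'|/r\bigr)^\gamma|I|^{\gamma/2}
\]
for all dyadic $I$ and $|z|,|z'|\le r$. This settles the case $k=0$.

For $k\ge1$ let $I^+$ denote the right half of $I$. Then, for $\eta\in\cB_R$,
\begin{align*}
|Z_{n,k}(\eta)-Z_{n,k-1}(\eta)|&\le\frac1{2\sqrt\delta}\sum_I\bigl|\ell^{\delta\eta(t_{I^+})}(I^+)-\ell^{\delta\eta(t_I)}(I^+)\bigr|\\
&\le MR^{1/2}2^{-\gamma k/2}\sum_I\Bigl(\frac1R\int_I|\eta'|\,dt\Bigr)^\gamma ,
\end{align*}
where the sums run over the $r$-active $I\in\cI_{k-1}$. By \eqref{active} there are at most $K2^{(1-\gamma)k}$ terms. By \eqref{active} and the Cauchy--Schwarz inequality, $\sum_IR^{-1}\int_I|\eta'|\,dt\le K2^{-\gamma k/2}$. H\"older's inequality bounds the right-hand side by
\[
KMR^{1/2}\,2^{k((1-\gamma)^2-\gamma/2-\gamma^2/2)},
\]
and $(1-\gamma)^2-\gamma/2-\gamma^2/2=-0.10495<-1/10$.
\end{proof}

Define $k_n$ by $h^{1/4}\le2^{-k_n}<2h^{1/4}$, and put $Z_n=Z_{n,k_n}$ and $R_n=h^{-1/8}$. Then $R_n\delta\le2^{-k_n/2}$, so Lemma \ref{chain} yields
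\begin{equation}\label{Zbound}
\Bigl\|\sup_{\cB_R}|Z_n|\Bigr\|_{L^p}\le CR^{1/2},\qquad1\le R\le R_n .
\end{equation}

\begin{proposition}\label{expansion}
We have $J_n(Y_n^0)-\kappa\sqrt h\,\ell(1)\prec h^{3/4}$. Moreover, simultaneously for $\eta\in\cB_{R_n}$,
\[
\Gamma_n(\eta)-Q_n(\eta)-2\kappa Z_n(\eta)\prec h^{1/48}(1+|\eta|_H).
\]
\end{proposition}
\begin{proof}
Let $R=\max\{1,2|\eta|_H\}$ and $r=R\delta$. Suppose that $|X(t)|>2K_0r$ and $|z|\le r$. Then $|X^z(t)|>\delta$, and by \eqref{close}, w.o.p., $|\theta_n^z(t)|\ge h^{-1/6}$. At such times $\psi(\theta_n^z(t))$ is smaller than any power of $h$. The remaining times have measure at most $Kr$. By \eqref{var} and \eqref{coord},
\begin{equation}\label{first}
J_n(y^\eta)-\delta^2Q_n(\eta)-\beta^2\sqrt h\int_0^1\lambda_n(t,\delta\eta(t))\,dt\prec\sqrt h\,r=\delta^2h^{1/6}R .
\end{equation}
For $\eta=0$, this and Proposition \ref{mean}(iii) give the first claim.

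Since $\sqrt h=\delta^{3/2}$, it remains to compare
\begin{equation}\label{target}
\beta^2\delta^{-1/2}\sum_{I\in\cI_{k_n}}\int_I\bigl(\lambda_n(t,\delta\eta(t))-\lambda_n(t,0)\bigr)dt
\end{equation}
with $2\kappa Z_n(\eta)$. Intervals that are not $r$-active contribute less than any power of $h$ to \eqref{target}, and nothing to $Z_n(\eta)$. By \eqref{active} with $\gamma$ close to $1/2$, the active intervals have total length $\prec h^{1/8}$, and their number is $\prec h^{-1/8}$.

We first freeze $\eta$ on each active interval. By Fubini's theorem,
\[
\int_I\bigl(\lambda_n(t,\delta\eta(t))-\lambda_n(t,\delta\eta(t_I))\bigr)dt
=\delta\int_I\eta'(u)\int_{I\cap[u,1]}\partial_z\lambda_n(t,\delta\eta(u))\,dt\,du .
\]
The inner integral is $\prec h^{-3/16}$ by Proposition \ref{mean}(iv). The integral of $|\eta'|$ over all active intervals is $\prec Rh^{1/16}$. So freezing changes \eqref{target} by $\prec\delta^{1/2}h^{-1/8}R=h^{1/24}R$.

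Next we replace $\int_I\lambda_n(t,z)\,dt$ by $\frac{\sqrt\pi}8\ell^z(I)$, for $z=\delta\eta(t_I)$ and for $z=0$. By Proposition \ref{mean}(iii), this changes \eqref{target} by $\prec\delta^{-1/2}h^{-1/8}h^{5/16}=h^{1/48}$. The resulting expression is $2\kappa Z_n(\eta)$.
\end{proof}

\begin{lemma}[Coercivity]\label{coer}
W.o.p.\ the following hold for all $\eta\in H$.
\begin{itemize}
\item[(i)] If $\Gamma_n(\eta)\le h^{-1/6}$, then $\eta\in\cB_{R_n/2}$ and $\Gamma_n(\eta)\ge K^{-1}|\eta|_H^2-K$.
\item[(ii)] $Q_n(\eta)+\delta^{-2}|y^\eta-Y|_\infty^2\le K(1+\Gamma_n(\eta)^+)$.
\end{itemize}
\end{lemma}
\begin{proof}
By Propositions \ref{mean} and \ref{expansion}, w.o.p.
\[
(2K_0)^{-1}\le D_n^z\le2K_0\ \text{ for }|z|\le1,\qquad|Y_n^0-Y|_\infty\le\delta,\qquad J_n(Y_n^0)\le K\sqrt h .
\]
On this event
\begin{equation}\label{stab}
\min\{\delta|\eta|_H,1/2\}^2\le4K_0^2\,\delta^2Q_n(\eta)\le4K_0^2J_n(y^\eta).
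\end{equation}
This is clear if $\delta|\eta|_\infty\le1$ or $\delta|\eta(0)|\ge1$. Otherwise we stop $\eta$ when $\delta|\eta|$ first reaches $1$. This does not increase $Q_n$, and the stopped function has $H$-norm at least $1/(2\delta)$. On the same event,
\begin{equation}\label{small}
Q_n(\eta)+\delta^{-2}|y^\eta-Y|_\infty^2\le K(1+|\eta|_H^2)\qquad\text{if }\delta|\eta|_H\le1/2 .
\end{equation}

Let $\Gamma_n(\eta)\le h^{-1/6}$. Then $J_n(y^\eta)\le K\sqrt h$, and \eqref{stab} gives $|\eta|_H\prec h^{-1/12}$. So w.o.p.\ $\eta\in\cB_{R_n/2}$. By \eqref{Zbound}, the sum $\sum_{1\le2^j\le R_n}2^{-j}\sup_{\cB_{2^j}}|Z_n|$ has bounded moments. Hence $|Z_n(\eta)|\le K(1+|\eta|_H)$ on $\cB_{R_n/2}$. Proposition \ref{expansion} gives
\[
\Gamma_n(\eta)\ge(2K_0)^{-2}|\eta|_H^2-K(1+|\eta|_H).
\]
This proves (i). Together with \eqref{small}, it proves (ii) for such $\eta$.

If $\Gamma_n(\eta)>h^{-1/6}$, then $J_n(y^\eta)\le K\delta^2\Gamma_n(\eta)$. When $\delta|\eta|_H\le1/2$, (ii) follows from \eqref{stab} and \eqref{small}. Otherwise \eqref{stab} gives $1\le KJ_n(y^\eta)$, and (ii) follows from \eqref{crude} and $\delta^2Q_n(\eta)\le J_n(y^\eta)$.
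\end{proof}

\subsection{The limit optimization problem}
Let $B$ be a Brownian sheet on $[0,\infty)\times\R$, independent of $W$. Thus $B$ is continuous, centered and Gaussian, with
\[
\E B(u,z)B(u',z')=\tfrac12\min\{u,u'\}\,(|z|+|z'|-|z-z'|).
\]
Put $A(t)=\int_0^tD\,d\ell$ and
\[
Z^{(k)}(\eta)=\sum_{[u,t]\in\cI_k}\bigl(B(A(t),\eta(u))-B(A(u),\eta(u))\bigr).
\]

\begin{proposition}\label{field}
Almost surely, $Z^{(k)}$ converges uniformly on every $\cB_R$ to a limit $Z$. For every $R\ge1$ we have $\|\sup_{\cB_R}|Z|\|_{L^p}\le CR^{1/2}$, and $Z_n\to Z$ stably in $C(\cB_R)$.
\end{proposition}
\begin{proof}
For $|z|\le R$ and large $n$ let
\[
M_n^z=-\delta^{-1/2}\int_0^\cdot\bigl(\one_{\{X^{\delta z}>0\}}-\one_{\{X>0\}}\bigr)dW .
\]
By \eqref{deriv}, $(X^{\delta z}-X)/\delta\to zD$ uniformly in time. Lemma \ref{strip} in the Appendix gives
\[
\langle M_n^z-M_n^{z'}\rangle(t)\to|z-z'|A(t)
\]
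in probability. As $M_n^0=0$, polarization determines the limits of all covariations. Moreover $|\langle M_n^z,W\rangle|\le\sqrt\delta\,\langle M_n^z\rangle\to0$. By the stable limit theorem quoted in Section 2 and by Lemma \ref{flow}(ii), the finite-dimensional distributions of the field
\[
(t,z)\mapsto\frac{\ell^{\delta z}(t)-\ell(t)}{2\sqrt\delta}
\]
converge stably to those of $B(A(t),z)$. For fixed $t$ the field is tight in $C([-R,R])$, by Lemma \ref{flow}(iii). Therefore $Z_{n,k}\to Z^{(k)}$ stably in $C(\cB_R)$, jointly for finitely many $k$.

By Fatou's lemma, the bound of Lemma \ref{chain} holds for $Z^{(k)}-Z^{(k-1)}$ and all $k\ge0$, with $Z^{(-1)}=0$. This gives the existence of $Z$ and its moment bound. It also shows that $\sup_{\cB_R}|Z-Z^{(k)}|$ is $O(2^{-k/10})$ in $L^2$. By Lemma \ref{chain} the same is true of $\sup_{\cB_R}|Z_n-Z_{n,k}|$, uniformly in all $n$ with $k_n\ge k$ and $R_n\ge R$. Letting first $n$ and then $k$ tend to infinity proves the last claim.
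\end{proof}

Given $W$, the field $Z$ is centered Gaussian, with $Z(0)=0$ and
\begin{equation}\label{cov}
\E\bigl[(Z(\eta)-Z(\tilde\eta))^2\,\big|\,W\bigr]=\int_0^1|\eta-\tilde\eta|\,dA .
\end{equation}
The \emph{limit loss function} is
\[
\Gamma(\eta)=Q(\eta)+2\kappa Z(\eta),\qquad Q(\eta)=\eta(0)^2+\int_0^1(D\eta')^2dt .
\]
On constant functions it reduces to $z^2+2\kappa B(A(1),z)$, whose minimizer has, given $W$, a rescaled Chernoff distribution \cite{Ch}.

\begin{proposition}\label{argmin}
Almost surely $\Gamma$ has a unique minimizer $\eta^*$ in $H$. On $\{\ell(1)=0\}$ we have $\eta^*=0$. On $\{\ell(1)>0\}$, for every $t\in[0,1]$, the conditional law of $\eta^*(t)$ given $W$ has no atoms.
\end{proposition}
\begin{proof}
By Proposition \ref{field} and the Borel--Cantelli lemma, almost surely $Z(\eta)=o(|\eta|_H)$ as $|\eta|_H\to\infty$. The form $Q$ is coercive, and it is lower semicontinuous on the compact sets $\cB_R$. So $\Gamma$ attains its minimum on every $\cB_R$ and on $H$. From now on we condition on $W$.

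\emph{Tilting.} For $\tau\in\R$ and $q\in[0,1]$ let $\Gamma_{\tau,q}(\eta)=\Gamma(\eta)-\tau\int_0^q\eta\,dA$. On $\cB_R$ this functional arises from $\Gamma$ by adding to $B(u,z)$ the function
\[
-\frac\tau{2\kappa}\min\{u,A(q)\}\max\{-R,\min\{z,R\}\}.
\]
Its mixed derivative is square-integrable. By the Cameron--Martin theorem, the laws of $\Gamma_{\tau,q}$ and $\Gamma$, restricted to $\cB_R$, are equivalent.

\emph{Uniqueness.} The function $\tau\mapsto\min_{\cB_R}\Gamma_{\tau,q}$ is concave, hence differentiable almost everywhere. By Fubini's theorem there is a deterministic $\tau$ at which it is almost surely differentiable. By the equivalence of laws, the same holds at $\tau=0$. For each minimizer $\eta$ of $\Gamma$ on $\cB_R$, the number $-\int_0^q\eta\,dA$ is a supergradient at $0$, so it is the same for all minimizers. Taking all rational $q$, we see that all minimizers agree on the support of $dA$.

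The set of pairs in $\cB_R\times\cB_R$ that agree on this support is separable. By \eqref{cov} and the continuity of $Z$, almost surely $Z(\eta)=Z(\tilde\eta)$ for all such pairs. As $Q$ is strictly convex, the midpoint of two distinct minimizers would have a smaller value of $\Gamma$. So the minimizer $\eta_R^*$ on $\cB_R$ is unique for every $R\in\mathbb N$, and hence so is $\eta^*$. If $\ell(1)=0$, then $Z=0$ and $\eta^*=0$.

\emph{Absence of atoms.} Let $\ell(1)>0$ and
\begin{equation}\label{chi}
\chi(t)=\frac12A(1)+\frac12\int_0^t\frac{A(1)-A(u)}{D(u)^2}\,du>0 .
\end{equation}
Integration by parts gives $Q(\eta)-\tau\int_0^1\eta\,dA=Q(\eta-\tau\chi)-\tau^2Q(\chi)$. By \eqref{cov}, the field $Z(\cdot+\tau\chi)-Z(\tau\chi)$ has the law of $Z$. So the minimizer of $\Gamma_{\tau,1}$ on $H$ has the law of $\eta^*+\tau\chi$.

Suppose that $\eta^*(t)$ has an atom at $c$, and fix $\tau$. Then for some $R\in\mathbb N$, with positive probability, $\Gamma_{\tau,1}$ has a minimizer on $\cB_R$ whose value at $t$ is $c+\tau\chi(t)$. By the equivalence of laws, $c+\tau\chi(t)$ is an atom of $\eta_R^*(t)$. Thus every real number is an atom of one of the countably many variables $\eta_R^*(t)$, which is impossible.
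\end{proof}

\subsection{The error of a trained StPINN}
We can now state the main result. By Fact \ref{f1}, its hypothesis is met by sufficiently wide and sufficiently well trained networks.

\begin{theorem}\label{main}
Let (A1), (A2) hold, and let $y_n\in\cV_n$ satisfy
\begin{equation}\label{trained}
\cL_n(y_n)-\cL_n^*=O(n^{-2/3-\alpha})
\end{equation}
for some $\alpha>0$. Put $\xi=D\eta^*$. Then
\[
n^{1/3}(y_n-Y)\to\xi\quad\text{stably in }C([0,1]).
\]
Moreover, for every $t\in[0,1]$,
\begin{gather*}
n^{2/3}\,\E|y_n(t)-Y(t)|^2\to\E\,\xi(t)^2,\qquad n^{2/3}\,\E|y_n-Y|_\infty^2\to\E|\xi|_\infty^2,\\
n^{1/3}\,\E\int_0^1|y_n'-Y'|^2dt\to\beta^2\,\E\int_0^1|\xi|\,d\ell ,
\end{gather*}
and all three limits belong to $(0,+\infty)$.
\end{theorem}
\begin{proof}
Write $y_n=y^{\eta_n}$, and put
\[
\xi_n=\frac{y_n-Y}\delta,\qquad T_n=\frac1\delta\int_0^1|y_n'-Y'|^2dt,\qquad\cE_n=\Gamma_n(\eta_n)-\inf_H\Gamma_n\ge0 .
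\]
By Fact \ref{f1}(i) and \eqref{trained}, $\E\cE_n=O(n^{-\alpha})$. Since $\Gamma_n(0)=0$, we have $\Gamma_n(\eta_n)\le\cE_n$.

\emph{Step 1: convergence in law.} By Lemma \ref{coer}(i) the variables $|\eta_n|_H$ are tight. Hence $(\eta_n)$ is tight in $C([0,1])$. For fixed $R$, Proposition \ref{mean}(ii) and the continuity of $D^z$ give
\begin{equation}\label{Dconv}
\sup_{|z|\le R\delta}|D_n^z-D|_\infty\to0\quad\text{in probability}.
\end{equation}
With Proposition \ref{expansion}, this shows that $\rho_{n,R}=\sup_{\cB_R}|\Gamma_n-Q-2\kappa Z_n|\to0$ in probability.

Every subsequence has a further subsequence along which
\[
\bigl(W,\ D,\ \ell,\ \eta_n,\ |\eta_n|_H,\ \cE_n,\ (Z_n|_{\cB_R},\rho_{n,R})_{R\in\mathbb N}\bigr)
\]
converges in law. (Entries with $R>R_n$ are set to zero.) By Skorokhod's theorem we may assume almost sure convergence. By Proposition \ref{field}, the limit of $(W,D,\ell,Z_n)$ has the law of $(W,D,\ell,Z)$. Let $\eta_\infty$ be the limit of $\eta_n$. Given $\eta\in H$, choose $R$ such that $\cB_R$ contains $\eta$ and all $\eta_n$. For large $n$,
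\[
Q(\eta_n)+2\kappa Z_n(\eta_n)\le Q(\eta)+2\kappa Z_n(\eta)+\cE_n+2\rho_{n,R}.
\]
On $\cB_R$ the form $Q$ is lower semicontinuous, and it depends continuously on $D$, uniformly in its argument. In the limit we get $\Gamma(\eta_\infty)\le\Gamma(\eta)$. So $\eta_\infty=\eta^*$ by Proposition \ref{argmin}. Hence $(W,\eta_n)\to(W,\eta^*)$ in law, which is equivalent to stable convergence. Finally,
\[
\xi_n(t)=\int_0^{\eta_n(t)}D_n^{\delta x}(t)\,dx+\delta^{-1}\bigl(Y_n^0(t)-Y(t)\bigr).
\]
By \eqref{Dconv} and Proposition \ref{mean}(i), $|\xi_n-D\eta_n|_\infty\to0$ in probability. Thus $\xi_n\to\xi$ stably.

\emph{Step 2: the derivative.} Let $\varepsilon_n=h^{1/12}$ and $U_n=\{t:|X(t)+\delta\xi_n(t)|<\delta\varepsilon_n\}$. We have $y_n+\bar W=X+\delta\xi_n+(\bar W-W)$, where $\bar W-W\prec h^{1/2}$, while $\delta\varepsilon_n=h^{5/12}$. Hence w.o.p., off the mesh,
\[
\bigl|\Phi\bigl((y_n+\bar W)/s\bigr)-\one_{\{X+\delta\xi_n>0\}}\bigr|\le h+\one_{U_n}.
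\]
Since $b$ is Lipschitz and $\int_0^1|y_n'-\mu(t,y_n+\bar W)|^2dt\le\delta^2Q_n(\eta_n)$, we obtain w.o.p.
\begin{equation}\label{dererr}
\begin{gathered}
y_n'-Y'=\beta\bigl(\one_{\{X+\delta\xi_n>0\}}-\one_{\{X>0\}}\bigr)+e_n,\\
\frac1\delta\int_0^1e_n^2\,dt\le C\delta\bigl(1+Q_n(\eta_n)+|\xi_n|_\infty^2\bigr)+\frac C\delta\Leb(U_n).
\end{gathered}
\end{equation}
The first term of the bound tends to zero in probability by Lemma \ref{coer}(ii). So does the second, by Lemma \ref{strip} applied to the pair $\xi_n\pm\varepsilon_n$. Lemma \ref{strip} applied to the pair $\xi_n,0$ then gives $T_n-\beta^2\int_0^1|\xi_n|\,d\ell\to0$ in probability. By Step 1, $T_n\to\beta^2\int_0^1|\xi|\,d\ell$ in law.

\emph{Step 3: moments.} The set $U_n$, and the set where the two indicators in \eqref{dererr} differ, lie in $\{|X|\le\delta(1+|\xi_n|_\infty)\}$. By \eqref{occ}, \eqref{dererr} and Lemma \ref{coer}(ii), there are events $\Omega_n$ of overwhelming probability on which
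\[
|\xi_n|_\infty^2+T_n\le K(1+\cE_n)\le K+n^{\alpha/2}\cE_n .
\]
Outside $\Omega_n$, \eqref{crude} gives $|\xi_n|_\infty^2+T_n\le C(\delta^{-2}+\cE_n)$. Thus $|\xi_n|_\infty^2+T_n$ is bounded by $K$ plus a variable that tends to zero in $L^1$. It is therefore uniformly integrable, and the three expectations converge to the stated limits, which are finite. By Girsanov's theorem $\Pp(\ell(1)>0)>0$. The limits are then positive by Proposition \ref{argmin} and Fubini's theorem.
\end{proof}

At the final time the method returns $y_n(1)+W(1)$. Its root mean square distance from $X(1)$ is therefore asymptotic to $(\E\,\xi(1)^2)^{1/2}n^{-1/3}$. The next result shows that this slow rate is caused by the loss function, since $\cV_n$ contains far better approximations.

\begin{corollary}\label{cor}
Let (A1), (A2) hold.
\begin{itemize}
\item[(i)] The process $Y_n^0\in\cV_n$ satisfies $(\E|Y_n^0-Y|_\infty^2)^{1/2}=O(n^{-3/4+\varepsilon})$ for every $\varepsilon>0$, and
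\[
\cL_n(Y_n^0)\sim\kappa\,\E\ell(1)\,n^{-1/2},\qquad\cL_n(Y_n^0)-\cL_n^*=O(n^{-2/3}).
\]
In particular, Theorem \ref{main} is false for $\alpha=0$.
\item[(ii)] $\inf_{y\in\cV_n}\|y-Y\|_1\sim(\kappa\,\E\ell(1))^{1/2}n^{-1/4}$, and every sequence satisfying \eqref{trained} has
\[
\frac{\|y_n-Y\|_1}{\inf_{y\in\cV_n}\|y-Y\|_1}\sim\Biggl(\frac{8\,\E\int_0^1|\xi|\,d\ell}{\sqrt\pi\,\E\ell(1)}\Biggr)^{1/2}n^{1/12}.
\]
\item[(iii)] For $\tanh$ networks with one hidden layer whose width grows sufficiently fast with $n$, there is no constant $C$ such that \eqref{cea} holds for all $n$ and $\mathrm w^*$.
\end{itemize}
\end{corollary}
\begin{proof}
The variables $|Y_n^0-Y|_\infty$ and $J_n(Y_n^0)$ are bounded by a constant. So the first two claims in (i) follow from Propositions \ref{mean}(i) and \ref{expansion}. By Lemma \ref{coer}(i), w.o.p.\ $\inf_H\Gamma_n\ge-K$, that is, $J_n(Y_n^0)-\inf_HJ_n\le K\delta^2$. Taking expectations completes the proof of (i).

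The conditional expectation of $a(Y_n^0+W)$ given $\mathcal G_n$ is $(Y_n^0)'$. Hence for all $y\in\cV_n$
\[
\E\int_0^1|y'-a(Y_n^0+W)|^2dt\ge\cL_n(Y_n^0),
\]
with equality for $y=Y_n^0$. By \eqref{occ} and (i),
\[
\E\int_0^1|a(Y_n^0+W)-Y'|^2dt\le\E\bigl[K|Y_n^0-Y|_\infty\bigr]=o(n^{-1/2}).
\]
The triangle inequality and (i) give the asymptotics of the infimum. The asymptotics of the ratio follow from Theorem \ref{main}.

For (iii), use Fact \ref{f1}(ii) to take the width so large that both infima in \eqref{cea} are within $1/n$ of the corresponding infima over $\cV_n$. Take $\mathrm w^*$ whose loss is within $1/n$ of the infimum over $\mathrm w$. The bracket in \eqref{cea} is then $O(n^{-1/4})$, whereas the left-hand side has the exact order $n^{-1/6}$.
\end{proof}

\begin{remark}
The implementation in \cite{BP} builds the condition $y(0)=x_0$ into the network. In flow coordinates this is the constraint $\eta(0)=0$. Theorem \ref{main} remains true when $\cV_n$ and the limit problem are restricted in this way, except that now $\xi(0)=0$. The only change in the proofs is that the term $\frac12A(1)$ is dropped from \eqref{chi}, which leaves $\chi(t)>0$ for $t>0$.
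\end{remark}

\begin{remark}
Averaging the drift over a fixed number $M$ of independent bridge samples inside the square in \eqref{loss} replaces $v$ by $v/M$. Theorem \ref{main} then holds with $\kappa/M$ in place of $\kappa$, so the order does not improve. The double sampling device of \cite{Baird,Saleh,Hu} multiplies two residuals with independent samples. It removes $v$ from $J_n$, and the exact minimizer becomes the process $Y_n^0$ of Corollary \ref{cor}(i).
\end{remark}

\section{Appendix}
The rates $h^{1/4}$ for local times and $h^{3/4}$ for occupation times are classical, see \cite{Jac,NO}. We need versions that are local in time and hold for all moments, so we include proofs.

\begin{lemma}\label{sums}
Let $S$ be a Wiener process started at $x$ under $\Pp_x$, and let $N_m=\sum_{j<m}(1+|S(j)|)^{-2}$. Let $F$ be a measurable functional on $C([0,1])$ such that $\E_x|F|^p\le C_pe^{-|x|}$ for all $p\ge1$ and $x\in\R$, and $\int_\R\E_xF\,dx=0$. Then, uniformly in $x$ and $m\ge1$,
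\[
\|N_m\|_{L^p}\le Cm^{1/2},\qquad\Bigl\|\sum_{j<m}F\bigl(S(j+\cdot)\bigr)\Bigr\|_{L^p}\le Cm^{1/4}.
\]
\end{lemma}
\begin{proof}
The density of $S(j)$ is at most $j^{-1/2}$ for $j\ge1$, so $\sup_x\E_xN_m\le C\sqrt m$. By the Markov property, $\E_xN_m^p\le p!\,(C\sqrt m)^p$ for integer $p$.

Let $f(x)=\E_xF$, and let $P$ denote convolution with $\varphi$. Then $Pf$ is a Schwartz function with integral zero. Hence
\[
\hat q(u)=\frac{iu\,\widehat{Pf}(u)}{1-e^{-u^2/2}}
\]
is the Fourier transform of a Schwartz function $q$, and $q-Pq=(Pf)'$. The bounded function $U_1(x)=\int_{-\infty}^xq$ satisfies $U_1-PU_1=Pf$, since both sides have the same derivative and vanish at $-\infty$. So $U=f+U_1$ is bounded and $U-PU=f$. It follows that
\[
d_j=F\bigl(S(j+\cdot)\bigr)+U(S(j+1))-U(S(j))
\]
are martingale differences. By the decay of $\E_x|F|^p$, $f$ and $q$, the conditional $p$-th absolute moment of $d_j$ given the past is at most $C(1+|S(j)|)^{-2}$. The Burkholder--Rosenthal inequality gives
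\[
\E_x\Bigl|\sum_{j<m}d_j\Bigr|^p\le C\bigl(\E_xN_m^{p/2}+\E_xN_m\bigr)\le Cm^{p/4}.
\]
The sum in the statement differs from $\sum_{j<m}d_j$ by at most $2\sup|U|$.
\end{proof}

\begin{lemma}\label{quad}
Let $V$ be a Wiener process with local time $L$ at $0$. Let $g\in C^1(\R)$ satisfy $|g(x)|+|g'(x)|\le Ce^{-|x|}$, and let $r=r_n\in[h,\sqrt h]$ be deterministic. Put $w_0=h^{-1/2}$, $w_1=1/s$, $c_0=\pi/8$ and $c_1=1$. Then for $i=0,1$, simultaneously for all $I$ and $t$, and with probability bounds that do not depend on $V(0)$,
\begin{itemize}
\item[(a)] $\int_Iw_i\,g(\bar V/s)\,du-c_i(\int_\R g)L(I)\prec h^{1/4}|I|_h^{1/4}$,
\item[(b)] $\int_Iw_i\sup_{|x|\le r}|g((\bar V+x)/s)-g(\bar V/s)|\,du\prec r\,h^{-1/2}|I|_h^{1/2}$,
\item[(c)] $\int_0^t\bigl(\mu(u,\bar V(u))-a(V(u))\bigr)du\prec h^{3/4}$.
\end{itemize}
\end{lemma}
\begin{proof}
An incomplete cell contributes $\prec\sqrt h$ to (a) and at most $Ch$ to (c). In (b) it may be completed. So it suffices to consider the $O(n^2)$ intervals that are unions of cells. Let $S(u)=V(hu)/\sqrt h$. For $u\in[0,1]$ put $\sigma(u)=\sqrt{u(1-u)}$ and $\tilde S(u)=(1-u)S(0)+uS(1)$.

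In (a), the $j$-th cell contributes $\sqrt h\,F(S(j+\cdot))$, where
\[
F(S)=\int_0^1\sigma^{-i}g(\tilde S/\sigma)\,du-c_i\Bigl(\int_\R g\Bigr)L^S(1)
\]
and $L^S$ is the local time of $S$ at $0$. We have
\[
\int_\R\E_xg(\tilde S/\sigma)\,dx=\sigma\int_\R g,\qquad\int_0^1\sigma^{1-i}du=c_i,\qquad\int_\R\E_xL^S(1)\,dx=1 .
\]
Hence $\int_\R\E_xF\,dx=0$. The moment condition of Lemma \ref{sums} follows from $|g(\tilde S/\sigma)|\le Ce^{-|\tilde S|}$ and the Gaussian decay in $x$ of the probability that $S$ hits $0$ before time $1$. That lemma gives (a).

For (b), we use $w_i\le1/s$ and $r,s\le\sqrt h$. They show that the integrand is at most
\[
Cs^{-1}\min\{1,r/s\}\,e^{-|\bar V|/\sqrt h}.
\]
The integral of $s^{-1}\min\{1,r/s\}$ over a cell is at most $Cr\log(n+1)$. On the $j$-th cell,
\[
e^{-|\bar V|/\sqrt h}\le C\frac{(1+|S(j+1)-S(j)|)^2}{(1+|S(j)|)^2}\prec(1+|S(j)|)^{-2}.
\]
The bound for $N_m$ in Lemma \ref{sums} gives (b).

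In (c) we treat the two parts of $a$ separately. For each part, the contribution of a cell is centered given the path up to the start of the cell. For the jump part it equals $\beta hF(S(j+\cdot))$, with
\[
F(S)=\int_0^1\bigl(\Phi(\tilde S/\sigma)-\one_{\{S>0\}}\bigr)du .
\]
Here $|F|\le1$ and $\E_x|F|\le Ce^{-|x|}$, so Lemma \ref{sums} bounds the sum by $Chn^{1/4}=Ch^{3/4}$ in $L^p$. For $b$, the contributions are martingale differences of $L^p$-norm at most $Ch^{3/2}$. Their sum is $O(h)$ in $L^p$ by Burkholder's inequality.
\end{proof}

\begin{lemma}\label{strip}
Let $(f_n)$ and $(\tilde f_n)$ be tight sequences of random elements of $C([0,1])$, not necessarily adapted. Then for every $t\in[0,1]$, in probability,
\[
\frac1\delta\int_0^t\bigl|\one_{\{X+\delta f_n>0\}}-\one_{\{X+\delta\tilde f_n>0\}}\bigr|\,du-\int_0^t|f_n-\tilde f_n|\,d\ell\to0 .
\]
\end{lemma}
\begin{proof}
Consider first step functions on a fixed partition, bounded by a fixed constant. By the occupation formula and the continuity of the local time of $X$ in space, the convergence holds almost surely and uniformly over all pairs of such functions.

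Given $\varepsilon>0$, tightness provides a partition and a bound such that, with probability at least $1-\varepsilon$, each of $f_n$ and $\tilde f_n$ is within $\varepsilon$ of a step function of this class. Replacing $f_n$ by such a function $f^\circ$ changes the indicator only where $|X+\delta f^\circ|\le\delta\varepsilon$. By the first part, applied to $f^\circ\pm\varepsilon$, the first term changes by at most $2\varepsilon\ell(1)+o(1)$. The second term changes by at most $\varepsilon\ell(1)$. The same applies to $\tilde f_n$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Conclusion and future work}
When the drift has a jump, the bridge loss penalizes local time at the discontinuity. A network that sees the whole discretized noise lowers this penalty by moving a distance of order $n^{-1/3}$ away from the solution, and we have identified the limit law of this displacement. The resulting gain in the loss is only $O(n^{-2/3})$, out of a total of order $n^{-1/2}$. Two processes with asymptotically equal losses can thus have errors of the orders $n^{-1/3}$ and $n^{-3/4+\varepsilon}$.

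Our results concern near-minimizers of the loss, and say nothing about how long stochastic gradient descent takes to reach them. They do not cover causal networks, for which minimizing \eqref{loss} is a stochastic control problem. It would also be interesting to find the corresponding exponents for stable noise and for systems whose drift jumps across a hypersurface.

\end{document}
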